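\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{On Iterated Lorenz Curves: The Tail Dependent Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterated univariate Lorenz curves converge to the power law whose exponent is the golden section. For Arnold's bivariate Lorenz curve, it has been conjectured that every starting density leads to a product of two such laws. We study the iteration in every dimension for starting laws with continuous marginals and a nonzero upper tail copula (for unbounded variables, the tail is taken after the first step). We show that the normalized tail measure is inherited by all limit points, and that every such measure belongs to a fixed point. Our main result is that a totally positive tail measure is the only information that survives: the iterates converge uniformly to the unique fixed point with that tail. This gives an infinite-dimensional family of limits, none of which is the conjectured product. Under a mild lower bound on the tail measure, the golden section persists as the exponent of their lower tails. Total positivity cannot be dropped from the main result. Finally, for a Baire generic smooth positive density, the copulas of the iterates are dense in the set of all copulas.
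\end{abstract}

\section{Introduction}

The \emph{Lorenz curve} of a non-negative random variable is a distribution function on $[0,1]$, so it has a Lorenz curve of its own. Ignatov and Yordanov \cite{IY} proved that repeating this operation leads from any law with a positive finite mean to $x^{\varphi}$, where $\varphi=(1+\sqrt5)/2$. Arnold's multivariate Lorenz curve \cite{Ar87,Ar15} is again a distribution function and can be iterated in the same way.

That iteration was studied by Yordanov \cite{Yo}. His main theorem asserts that a strictly positive density which is totally positive, or strictly reverse regular, leads to
\[
G(\bx)=(x_1\cdots x_d)^{\varphi}.
\]
He also asked which other fixed points exist, treated those at the \emph{Fr\'echet--Hoeffding bounds}, and suggested that only these extremal copulas escape independence. He conjectured that every bivariate density leads to $G$ \cite[Section 4.3]{Yo}.

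We show that the iteration has a conserved quantity, the \emph{tail measure}. It describes how all $d$ variables take large values together, and it is defined whenever the upper tail copula exists and is nonzero. Every tail measure belongs to a fixed point. If the measure is totally positive, that fixed point is unique and attracts every law on the unit cube with continuous marginals and the same tail measure. No density and no positivity condition are required of the starting law away from its upper corner. Thus the univariate theorem, in which everything about the initial law is forgotten, has a multivariate counterpart in which everything except the tail measure is forgotten. We also prove a converse, among laws whose extremes always occur jointly. These results contradict the conjecture, and also the totally positive case of the main theorem of \cite{Yo}; Section 4.1 locates the discrepancy.

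The proof rewrites the iteration as a repeated reweighting of one fixed measure. The underlying product structure appears, for densities, in \cite[Section 3]{Yo}. The mass concentrates at the upper corner at a geometric rate, and rescaling produces solutions defined for all integer times. We show that these are unique up to dilation. For this we adapt the squeezing method for travelling waves of Fife and McLeod \cite{FM} and Chen \cite{Ch}, in the form of a Liouville theorem as in Berestycki and Hamel \cite{BH}. Two solutions can initially be compared only on a bounded window, and the main work is to control the error this causes.

Several related operations have been studied. Ataei and Forouzi \cite{AF} iterate the reweighting of a univariate law by a function of its own ranks, and observe that coordinatewise reweighting conserves the interaction structure of a multivariate law. Smerlak and Youssef \cite{SY} relate repeated univariate selection to the tail of the initial law. Charpentier and Juri \cite{CJ} describe limits of copulas under conditioning on tail events. None of these works covers the Lorenz iteration, whose weights are coupled through the joint law and act with a delay.

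Section 2 sets up the iteration and Section 3 gives the main theorem. Section 4 examines the limits and the role of total positivity. Section 5 treats generic densities, and Section 6 gives applications. The appendices contain the technical parts of the main proof.

\section{Multivariate Lorenz curve iteration}

Throughout, $d\ge2$, and laws are identified with their distribution functions.

\begin{definition}
Let $X\sim F$ be a non-negative random vector with continuous marginals $F_i$ and $E\prod_iX_i<\infty$. Its \emph{Lorenz curve} in Arnold's sense is
\[
\cL(F)(\bx)=\frac{E\big[\prod_i X_i\,1\{F_i(X_i)\le x_i\}\big]}{E\prod_iX_i},\qquad \bx\in[0,1]^d .
\]
\end{definition}

Let $\cP$ be the class of laws on $[0,1]^d$ whose marginals are continuous and have upper endpoint $1$. The law $\cL(F)$ has the same null sets as the copula of $F$, so it lies in $\cP$. A bounded $F$ itself lies in $\cP$ after a change of units, which does not affect $\cL(F)$. We therefore study
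\[
L_{n+1}=\cL(L_n),\qquad L_0\in\cP .
\]

\begin{definition}\label{d:tail}
Let $X\sim F\in\cP$, let $\mu$ be the law of $Y=(1-F_i(X_i))_{i\le d}$, and put $\mu_t(A)=\mu(tA)/t$. We call $F$ \emph{tail dependent} if, as $t\downarrow0$, $\mu_t$ converges vaguely on $[0,\infty)^d$ to a nonzero measure. Equivalently, the upper tail copula $\lim_{t\downarrow 0} t^{-1}P(Y\le t\by)$ of \cite{SS} exists and is not identically zero. The limit measure is homogeneous of degree one, so its $i$-th marginal is $\kappa_i\,dy$ with $0<\kappa_i\le1$. Its image $\Lambda$ under $\by\mapsto(\kappa_iy_i)_i$ is the \emph{tail measure} of $F$.
\end{definition}

Tail measures belong to the class $\cT$ of measures on $(0,\infty)^d$ that satisfy $\Lambda(tA)=t\Lambda(A)$ and have Lebesgue marginals. From now on $Y_1,\dots,Y_d$ denote the coordinate functions. For $\Lambda\in\cT$, let $P_i$ be the law of $\omega=Y/Y_i$ under the restriction of $\Lambda$ to $\{Y_i\le1\}$. Homogeneity gives
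\begin{equation}\label{polar}
\int g\,d\Lambda=\int_0^\infty E_i\,g(y\omega)\,dy .
\end{equation}

\begin{definition}
A measure $\Lambda\in\cT$ is \emph{totally positive} if
\[
\Lambda(A)\Lambda(B)\le\Lambda(A\wedge B)\Lambda(A\vee B)
\]
for all bounded boxes $A,B$, where $\wedge$ and $\vee$ act coordinatewise on the endpoints.
\end{definition}

By \cite[Theorem 2.1]{KR}, the inequality holds for any measure whose density is $MTP_2$, that is, satisfies $f(\bx)f(\by)\le f(\bx\wedge\by)f(\bx\vee\by)$. It also passes to the limit in Definition \ref{d:tail}. Hence the tail measure of a law with a positive $MTP_2$ density is totally positive whenever it exists. For tail measures with a density, this notion is studied in \cite{REZ}.

We next express the iteration in coordinates that do not change with $n$.

\begin{definition}
Let $\mu$ be a measure on $(0,\infty)^d$ with atomless marginals. A \emph{chain over $\mu$} consists of numbers $Z_n>0$, probability measures $\nu_n$, and non-increasing functions $S_{i,n},W_{i,n}:[0,\infty)\to[0,1]$ such that
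\begin{equation}\label{chain}
\nu_n=\frac1{Z_n}\prod_iW_{i,n}(Y_i)\,\mu,\qquad S_{i,n}(y)=\nu_n(Y_i>y),\qquad W_{i,n}=\prod_{k\le n-2}S_{i,k}.
\end{equation}
In an \emph{entire} chain, (\ref{chain}) holds for all $n\in\mathbb Z$. In a \emph{forward} chain it holds for $n\ge0$, $\mu$ is a probability measure, and the product starts with given non-increasing functions $S_{i,-1}$ with values in $[0,1]$ and $S_{i,-1}(0+)=1$. In both cases $L_n$ denotes the law of $(S_{i,n-1}(Y_i))_i$ under $\nu_n$.
\end{definition}

Each $L_0\in\cP$ starts a forward chain: take $\mu$ from Definition \ref{d:tail}, and let $S_{i,-1}(y)$ be the $(1-y)$-quantile of $X_i$. Alternatively, one may take the law of $(1-X_i)_i$ with $S_{i,-1}(y)=(1-y)^+$. The following claim shows that the two meanings of $L_n$ agree.

\begin{claim}\label{c:rep}
Consider an entire chain, or a forward chain with $L_0\in\cP$. Then $L_n$ has continuous marginals, and its $i$-th marginal distribution function maps $S_{i,n-1}(y)$ to $S_{i,n}(y)$. Its copula is the law of $(S_{i,n}(Y_i))_i$ under $\nu_n$. Moreover,
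\[
\cL(L_n)=L_{n+1},\qquad Z_{n+1}/Z_n=\int x_1\cdots x_d\,dL_n .
\]
\end{claim}

\begin{proof}
Put $X_i=S_{i,n-1}(Y_i)$. Except at the start of a forward chain, $X_i$ is uniform under $\nu_{n-1}$ and $\nu_n\ll\nu_{n-1}$. So in all cases $X_i$ has no atoms under $\nu_n$. The events $\{X_i\le S_{i,n-1}(y)\}$ and $\{Y_i>y\}$ differ only within the null set $\{X_i=S_{i,n-1}(y)\}$. This gives the assertions on the marginals and the copula. The rest follows from $Z_{n+1}\nu_{n+1}=Z_n\prod_iX_i\,\nu_n$.
\end{proof}

For an entire chain over $\Lambda\in\cT$, formula (\ref{polar}) gives
\begin{equation}\label{dens}
f_{i,n}(y):=-S_{i,n}'(y)=\frac1{Z_n}E_i\prod_jW_{j,n}(y\omega_j).
\end{equation}
Its \emph{dilation} by $a>0$, given by $S_{i,n}(ay)$, $W_{i,n}(ay)$ and $Z_n/a$, is an entire chain over $\Lambda$ with the same laws $L_n$.

\section{Main result}

\begin{theorem}\label{main}
Let $\Lambda\in\cT$.
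\begin{enumerate}
\item[(i)] If $L_0\in\cP$ has tail measure $\Lambda$, then $\{L_n\}$ is relatively compact in the uniform norm, and each of its limit points has tail measure $\Lambda$.
\item[(ii)] The map $\cL$ has a fixed point with tail measure $\Lambda$.
\end{enumerate}
Assume in addition that $\Lambda$ is totally positive.
\begin{enumerate}
\item[(iii)] The fixed point in (ii), denoted by $G_\Lambda$, is unique. For every $L_0\in\cP$ with tail measure $\Lambda$,
\[
\sup_{\bx}|L_n(\bx)-G_\Lambda(\bx)|\longrightarrow0 .
\]
The system
\begin{equation}\label{system}
S_i(y)=\nu(Y_i>y),\quad S_i(0)=1,\qquad\text{where}\quad \nu=\prod_{j=1}^d\prod_{k\ge2}S_j(\lambda^{-k}Y_j)\,\Lambda,
\end{equation}
has exactly one solution with $\lambda>1$ and $S_i:[0,\infty)\to[0,1]$, and
\begin{equation}\label{limit}
G_\Lambda\big(S_1(y_1),\dots,S_d(y_d)\big)=\nu(Y_1>\lambda y_1,\dots,Y_d>\lambda y_d).
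\end{equation}
\item[(iv)] Conversely, let $L_0\in\cP$ satisfy, with $\mu$ as in Definition \ref{d:tail},
\begin{equation}\label{joint}
\lim_{R\to\infty}\limsup_{t\downarrow0}\,\mu\big(\max_jY_j>Rt\mid Y_i\le t\big)=0,\qquad i=1,\dots,d.
\end{equation}
If $L_n\to G_\Lambda$, then $L_0$ is tail dependent with tail measure $\Lambda$.
\end{enumerate}
\end{theorem}

Condition (\ref{joint}) says that extremes occur jointly. It does not presuppose that the tail copula exists.

\begin{proof}
First, we prove (i). By Lemma \ref{l:compact}, every subsequence of $\{L_n\}$ has a further subsequence converging uniformly to the law at time $0$ of an entire chain over $\lim\mu_t$, with $Z_0=1$. Rescaling the coordinates by the factors $\kappa_i$ makes it a chain over $\Lambda$. For this chain $W_{i,0}(0+)=1$, and (\ref{dens}) gives $1-S_{i,0}(y)\sim y$ as $y\downarrow0$. Hence
\[
t^{-1}\nu_0\big(1-S_{i,0}(Y_i)\le ty_i\text{ for all }i\big)\longrightarrow\Lambda(Y\le\by).
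\]
By Claim \ref{c:rep}, the limit point has tail measure $\Lambda$.

Second, a solution of (\ref{system}) defines an entire chain through $Z_n=\lambda^{-n}$ and $S_{i,n}(y)=S_i(\lambda^ny)$. All its laws $L_n$ coincide and satisfy (\ref{limit}). Their common value is a fixed point, which has tail measure $\Lambda$ by the computation just made. Lemma \ref{l:exist} provides a solution of (\ref{system}), and (ii) follows.

Third, let $\Lambda$ be totally positive. By Theorem \ref{liouville}, any two entire chains over $\Lambda$ are dilations of each other. So only one has $Z_0=1$, and (\ref{system}) has only one solution. All limit points in (i) therefore equal the fixed point just constructed, which proves convergence. Any fixed point with tail measure $\Lambda$ converges to it and hence equals it. This proves (iii).

Fourth, assume (\ref{joint}) and $L_n\to G_\Lambda$. Then $\liminf_{t\downarrow0}\mu((0,t]^d)/t>0$, the family $\{\mu_t\}$ is vaguely relatively compact, and its limit points as $t\downarrow0$ have Lebesgue marginals. Let $\Lambda'$ be a limit point of $\{\mu_{Z_n}\}$. Lemma \ref{l:compact} gives an entire chain over $\Lambda'$, written with bars, with $\bar Z_0=1$ and $\bar L_n=G_\Lambda$ for all $n$. By Claim \ref{c:rep},
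\[
\bar Z_n=\lambda^{-n},\qquad \bar S_{i,n+1}=G_{\Lambda,i}\circ\bar S_{i,n},
\]
where $G_{\Lambda,i}$ is the $i$-th marginal of $G_\Lambda$. As $n\to-\infty$ we have $\bar W_{j,n}\uparrow1$, so $1-\bar S_{i,n}(y)\sim\lambda^ny$ for fixed $y>0$. The functions $S_i(\lambda^ny)$ obey the same recursion and have the same asymptotics.

We now use the uniqueness argument from Koenigs' linearization. If $y'<y<y''$, then
\[
S_i(\lambda^ny'')\le\bar S_{i,n}(y)\le S_i(\lambda^ny')
\]
for all sufficiently negative $n$. Since $G_{\Lambda,i}$ is non-decreasing, this holds for all $n$. Thus $\bar S_{i,n}(y)=S_i(\lambda^ny)$. By Lemma \ref{l:cm}, these functions are strictly decreasing and the weights $\bar W_{i,0}$ are positive. So $\bar L_0=G_\Lambda$ forces $\bar\nu_0=\nu$, and then $\Lambda'=\Lambda$. We have shown that $\mu_{Z_n}\to\Lambda$. Since $Z_n\downarrow0$, the ratios $Z_{n+1}/Z_n$ are bounded away from zero, and $\Lambda$ is homogeneous, it follows that $\mu_t\to\Lambda$.
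\end{proof}

\section{Analysis of the limits}

\subsection{Two examples}

Let $\Lambda$ be the image of Lebesgue measure under $t\mapsto(t,\dots,t)$, which is totally positive. Then (\ref{system}) is solved by $S_i(y)=e^{-y}$ and $\lambda(\lambda-1)=d$. Hence
\[
G_\Lambda(\bx)=\big(\min_ix_i\big)^{(1+\sqrt{1+4d})/2}.
\]
This is the comonotone fixed point of \cite[Section 5.3]{Yo}. By Theorem \ref{main}, it attracts every law in $\cP$ with this tail measure, whether or not the law itself is comonotone.

Next consider the density
\[
f(\bx)\propto(d-x_1-\dots-x_d)^{1/2-d},\qquad \bx\in(0,1)^d .
\]
It is smooth and strictly positive. It is $MTP_2$ because its logarithm is a convex function of $\sum x_i$. In the variables $z_i=1-x_i$, the measure $(\sum z_i)^{1/2-d}d\mathbf z$ on $(0,\infty)^d$ is homogeneous of degree $1/2$ and has marginal densities proportional to $z_i^{-1/2}$. Substituting $y_i=\sqrt{z_i}$ shows that $f$ has a tail measure $\Lambda$ with density proportional to $\prod y_i\,(\sum y_i^2)^{1/2-d}$. So its iterates converge to $G_\Lambda$, which differs from $G$ because $G$ is not tail dependent.

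This disproves the conjecture. It also shows that \cite[Theorem 3]{Yo} and its $d$-dimensional version need an additional hypothesis. Their proof evaluates the initial copula density at the point where the mass concentrates. That point is the upper corner, where a totally positive copula density need not have a finite limit.

Distinct tail measures give distinct limits. For $d=2$, every log-concave probability density $k$ with $\int e^{-u}k(u)\,du=1$ gives a totally positive $\Lambda\in\cT$ with density $y_2^{-1}k(\log(y_2/y_1))$. The family of limits is therefore infinite-dimensional already in the plane.

\subsection{The golden section}

Although $G$ is not the limit, it describes the lower tail of the limit to leading logarithmic order. We write $|\by|=\max_iy_i$.

\begin{theorem}\label{golden}
Let $\Lambda\in\cT$ be totally positive. Suppose that, for every $\varepsilon>0$,
\[
-\log\Lambda\big(\by+(0,1]^d\big)=O(|\by|^\varepsilon)\qquad\text{as }|\by|\to\infty\text{ in }[0,\infty)^d.
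\]
Then $\log G_\Lambda(\bx)\sim\varphi\log(x_1\cdots x_d)$ as $x_1\cdots x_d\to0$ in $(0,1]^d$.
\end{theorem}

\begin{proof}
Use the chain given by (\ref{system}). Put $V_i=-\log W_{i,0}$, $H_i=-\log S_i$ and $N(\by)=-\log\nu(Y_i>y_i\text{ for all }i)$. By Lemmas \ref{l:cm} and \ref{l:lower}, $V_i$ is concave, $V_i'\le2$, and $yV_i'(y)\to\infty$. Bound $e^{-N(\by)}$ from below by integrating over $\by+(0,1]^d$. Bound it from above by integrating in the largest coordinate and using $\int_y^\infty W_{i,0}\le yW_{i,0}(y)$ for large $y$. For large $|\by|$ this gives
\begin{equation}\label{NV}
-\log|\by|\le N(\by)-\sum_iV_i(y_i)\le O(|\by|^\varepsilon).
\end{equation}
With one nonzero coordinate, (\ref{NV}) bounds $H_i-V_i$. Now (\ref{chain}) gives
\[
V_i(\lambda^2y)=V_i(\lambda y)+H_i(y).
\]
Since $V_i(y)/\log y\to\infty$, we get $V_i(\lambda^2y)\ge\frac32V_i(y)$ for large $y$. So $V_i$ grows at least like a positive power, and $H_i\sim V_i$. The ratio $r(y)=V_i(\lambda y)/V_i(y)$ lies in $[1,\lambda]$ and satisfies $r(\lambda y)=1+1/r(y)+o(1)$. Its upper and lower limits obey $r_\pm=1+1/r_\mp$, so both equal $\varphi$. Hence $N(\lambda\by)\sim\varphi\sum_iH_i(y_i)$ as $|\by|\to\infty$. By (\ref{limit}), this is the assertion.
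\end{proof}

\subsection{The role of total positivity}

\begin{claim}\label{c:rays}
For $d=2$ there are two laws in $\cP$ with the same tail measure whose iterates have no common limit point.
\end{claim}

\begin{proof}
Let $U$ be uniform on $(0,1)$ and let $\varepsilon>0$ be small. Let $\mu$ be the mixture of the laws of $(U,U)$ and $(U,\varepsilon^2U)$ with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. Consider the forward chain over $\mu$ with $S_{i,-1}(y)=(1-y)^+$. The tail measure of $L_0$ puts mass $dt/(1+\varepsilon)$ on each of the rays $(t,t/\varepsilon)$ and $(t/\varepsilon,t)$. It is unchanged when the two coordinates of $L_0$ are exchanged.

We show by induction that $m_n=\nu_n(Y_2<Y_1)\le\sqrt\varepsilon$. The constants $c,C$ below do not depend on $\varepsilon$ or $n$. If the bound holds for $0\le k<n$, then for these $k$,
\[
1-S_{i,k}(y)\le\frac y{Z_k}+\min\Big\{\frac y{\varepsilon Z_k},\sqrt\varepsilon\Big\}\le\frac y{Z_k}+\varepsilon^{1/8}\Big(\frac y{Z_k}\Big)^{1/4}.
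\]
Summing with the help of (\ref{Z}) gives $W_{i,l}\ge1/3$ on $[0,Z_{l-2}/8]$ for $l\le n$, where we set $Z_{-1}=Z_{-2}=1$. Since $\mu((0,t]^2)\ge t/2$ for $t\le1$, the bounds (\ref{mass}) follow up to time $n$.

By (\ref{ratio}), $\nu_k((t,\infty)^2)\le2/(cj)$ whenever $k<n$ and $t\ge c^{-2j}Z_k$. (If $k<2j$, then $t\ge1$ and the set is null.) For a large fixed $j$ and small $\varepsilon$, we obtain $S_{1,k}(t)\le2/(cj)+\sqrt\varepsilon\le c^2$ for such $t$. As $Z_{n-l}\le c^{-l}Z_n$, multiplying these bounds gives $W_{1,n}(t)\le C(Z_n/t)^2$ on $(0,1)$. Therefore
\[
m_n\le\frac{\varepsilon}{Z_n}\int_0^1W_{1,n}(t)\,dt\le C\varepsilon\le\sqrt\varepsilon,
\]
which completes the induction.

By Lemmas \ref{l:compact} and \ref{l:cm}, every limit point of $\{L_n\}$ is the image of a measure charging both rays under strictly decreasing coordinate maps. It lives on two disjoint increasing curves in $(0,1)^2$, and the upper curve has mass at most $\sqrt\varepsilon$. After exchanging the coordinates of $L_0$, the upper curve has mass at least $1-\sqrt\varepsilon$.
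\end{proof}

\section{Generic starting densities}

Without regularity at the boundary, smoothness and positivity of the density do not restrict the limiting dependence at all. Let $\mathcal D$ be the set of strictly positive $C^\infty$ probability densities on $(0,1)^d$. It is complete for the metric $\|f-g\|_1+\varrho(\log f,\log g)$, where $\varrho$ is a complete metric for locally uniform convergence of all derivatives. The next result is analogous to Doeblin's universal laws for sums \cite{Do}.

\begin{theorem}\label{generic}
For all starting densities in a dense $G_\delta$ subset of $\mathcal D$, every $d$-dimensional copula is a uniform subsequential limit of the copulas $\Gamma_n$ of $L_n$.
\end{theorem}

\begin{proof}
We use the coordinates $y_i=1-x_i$ and forward chains with $S_{i,-1}(y)=(1-y)^+$. By induction on (\ref{chain}), $\nu_n$ depends continuously on $\mu$ in total variation. Hence $\Gamma_n$ depends continuously on the starting density in $L^1$.

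Fix a copula $\Gamma$ with a bounded density, $\delta>0$ and $N\in\mathbb N$. The set $\mathcal O$ of densities with $\|\Gamma_n-\Gamma\|_\infty<\delta$ for some $n\ge N$ is open in the $L^1$ metric. Countably many checkerboard copulas are dense among all copulas. By Baire's theorem, it suffices to show that $\mathcal O\cap\mathcal D$ is dense in $\mathcal D$.

Take $f\in\mathcal D$ and small $t,\varepsilon>0$. Let $g$ be the normalized restriction of $f$ to $(t,1)^d$. Let $\gamma$ be the law of $(t(1-U_i))_i$, where $U\sim\Gamma$. For a probability density $\kappa$ on $(0,t)^d$, put
\[
\mu=(1-\varepsilon)g+\varepsilon\kappa .
\]
In (\ref{ratio}) we now have $a_n+b_n=1$. So $b_{2j}\ge\varepsilon$ and $a_{2j}\le2/(\varepsilon j)$, whatever $\kappa$ is. Fix $n=2j\ge N$ so large that any absolutely continuous law within total variation distance $2/(\varepsilon j)$ of $\gamma$ has survival copula at distance less than $\delta$ from $\Gamma$.

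Since $Z_k\le1$, we have $\nu_k\ge(1-\varepsilon)\prod_iW_{i,k}\,g$. By induction, each $W_{i,k}$ is bounded below by a function that is positive on $[0,1)$ and independent of $\kappa$. So there is $c_1>0$, independent of $\kappa$, with $Z_n\ge c_1$ and $W_{i,n}\ge c_1$ on $[0,t]$.

Given continuous functions $\phi_i:[0,t]\to[c_1,1]$, choose $\kappa\propto\gamma/\prod_i\phi_i(Y_i)$. These densities are uniformly bounded, so the resulting $W_{i,n}$ are uniformly Lipschitz on $[0,t]$. The continuous map $(\phi_i)_i\mapsto(W_{i,n}|_{[0,t]})_i$ thus has a fixed point by Schauder's theorem. For it, the restriction of $\nu_n$ to $(0,t)^d$ is $b_n\gamma$, and hence $\mu\in\mathcal O$.

Finally, approximate $\mu$ in $L^1$ by a density in $\mathcal D$ that equals $(1-\varepsilon)g$ on $[2t,1-t]^d$. A sufficiently good approximation lies in $\mathcal O$, and it is close to $f$ in $\mathcal D$ when $t$ and $\varepsilon$ are small.
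\end{proof}

\section{Applications}

\subsection{Standard models of joint extremes}

The logistic and negative logistic tail measures have densities proportional to
\[
\prod_iy_i^{\theta-1}\Big(\sum_iy_i^\theta\Big)^{1/\theta-d},\qquad\text{with }\theta>1\text{ and }\theta<0\text{ respectively}.
\]
The first arises from the Gumbel and Joe copulas, and the second from the Galambos and survival Clayton copulas. Both densities are $MTP_2$. So is the H\"usler--Reiss density when its precision matrix is a graph Laplacian, which is automatic for $d=2$ \cite[Theorem 3.4]{REZ}. On $\by+[\frac12,1]^d$, each of these densities is at least $\exp(-C\log^2|\by|)$ for large $|\by|$. Theorems \ref{main} and \ref{golden} therefore apply to all these models, with arbitrary bounded continuous marginals.

It is proposed in \cite[Section 6.1]{Yo} to use the iteration for removing dependence from data. Theorem \ref{main}(i) shows that it cannot remove tail dependence, whether or not the tail measure is totally positive.

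\subsection{Heavy-tailed incomes and losses}

For unbounded variables, the first step of the iteration can change the tail measure. Under regular variation the change is explicit.

\begin{corollary}
Let $X\sim F$ be non-negative with continuous marginals and multivariate regularly varying with index $\alpha>d$. That is, $P(X/t\in\cdot)/P(|X|>t)$ converges, on continuity sets bounded away from the origin, to a measure $\eta$ that is homogeneous of degree $-\alpha$. Suppose that $\eta((0,\infty)^d)>0$.

Then $\cL(F)$ is tail dependent. Its tail measure $\Lambda$ is the image of $\hat\eta=x_1\cdots x_d\,\eta$ under $y_i=k_ix_i^{d-\alpha}$, where $k_i=\hat\eta(x_i>1)$. If $\eta$ has an $MTP_2$ density on $(0,\infty)^d$, then $\cL^n(F)\to G_\Lambda$ uniformly.
\end{corollary}

\begin{proof}
Let $\hat F\propto x_1\cdots x_d\,F$, which has the same copula as $\cL(F)$. Put $r(t)=t^dP(|X|>t)/E\prod_iX_i$, a continuous function tending to zero. Since $\alpha>d$, Potter's bounds \cite{Re} show that $(|X|/t)^d$, conditioned on $|X|>t$, is uniformly integrable for large $t$. Hence $\hat F(t\,\cdot)/r(t)\to\hat\eta$, and in particular $(1-\hat F_i(tx))/r(t)\to k_ix^{d-\alpha}$. This gives $\mu_{r(t)}\to\Lambda$. The $MTP_2$ property is preserved by product weights and by decreasing maps applied to all coordinates, so Theorem \ref{main}(iii) applies.
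\end{proof}

For example, take the multivariate Pareto density proportional to $(1+\sum x_i)^{-\alpha-d}$ with $\alpha>d$, a basic income model \cite{Ar15}. Its iterated Lorenz curves converge to $G_\Lambda$, where $\Lambda$ has density proportional to
\[
\prod_iy_i^{-2\theta-1}\Big(\sum_iy_i^{-\theta}\Big)^{-\alpha-d},\qquad\theta=\frac1{\alpha-d}.
\]
The limit thus determines the Pareto index, which the univariate iteration forgets.

\section{Conclusion}

For laws in $\cP$ with a totally positive tail measure, the iterated Lorenz curves converge, and the limit and the tail measure determine each other. For other tail measures we have proved conservation of the tail measure and the existence of a fixed point, but not convergence. By Claim \ref{c:rays}, the tail measure need not determine the outcome in that case. Tail independent laws lie outside Theorem \ref{main}, and Theorem \ref{generic} shows that smoothness and positivity in the open cube are not enough for any general convergence theorem.

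\section*{Appendix A. Compactness}

\begin{lemma}
Every chain satisfies
\begin{equation}\label{Z}
Z_{n+1}\le Z_n,\qquad Z_{n+2}\le Z_n/2,\qquad\sum_{k\le n}Z_k^{-1}\le4Z_n^{-1}.
\end{equation}
Fix $t>0$, and put $a_n=\nu_n((t,\infty)^d)$ and $b_n=\nu_n((0,t]^d)$. If $a_{n+2}>0$, then
\begin{equation}\label{ratio}
\frac{b_{n+2}}{a_{n+2}}\ge\frac{b_n}{a_n}+\frac{b_n}2 .
\end{equation}
\end{lemma}

\begin{proof}
The weights decrease with $n$, and $Z_{n+2}\nu_{n+2}=Z_ng\,\nu_n$ with $g=\prod_iS_{i,n-1}(Y_i)S_{i,n}(Y_i)$. The variable $U=S_{1,n}(Y_1)$ is uniform under $\nu_n$, and $g\le U$. This gives (\ref{Z}).

Let $g_0=g(t,\dots,t)$ and $s=S_{1,n}(t)$. Both are positive when $a_{n+2}>0$. On $(0,t]^d$ we have $g\ge g_0$. On $(t,\infty)^d$ we have $U\le s$ and $g\le g_0U/s$. So the integral of $g$ over the latter set is at most
\[
\frac{g_0}s\int_{s-a_n}^su\,du\le g_0a_n(1-a_n/2).
\]
Hence $b_{n+2}/a_{n+2}\ge(b_n/a_n)(1+a_n/2)$.
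\end{proof}

Call a chain \emph{regular} if the marginals of $\mu$ are dominated by Lebesgue measure and $\mu((0,t]^d)\ge\chi t$ for some $\chi>0$. The last bound is required for all $t>0$ in an entire chain, and for all small $t$ in a forward chain. Entire chains over $\Lambda\in\cT$ are regular. So are the forward chains in Theorem \ref{main}(i) and (iv), with $\mu$ as in Definition \ref{d:tail}.

\begin{lemma}\label{l:tight}
For a regular chain, with $c=3^{-d}\chi/8$ and integers $j,l\ge1$,
\begin{gather}
Z_n\ge cZ_{n-1},\qquad\nu_n\big((0,Z_n]^d\big)\ge c,\label{mass}\\
\nu_n\big(\max_iY_i>c^{-l-1}Z_n\big)\le\frac2{cj}+d\,c^{-2j}(1-c)^l.\label{tight}
\end{gather}
These hold for all $n$ in an entire chain, and for all sufficiently large $n$ in a forward chain.
\end{lemma}

\begin{proof}
Since $\nu_k\le\mu/Z_k$, the function $S_{i,k}$ has Lipschitz constant at most $1/Z_k$. By (\ref{Z}),
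\begin{equation}\label{Wlow}
W_{i,n}(y)\ge1-4y/Z_{n-2},
\end{equation}
with an extra factor $S_{i,-1}(y)$ on the right in a forward chain. So $W_{i,n}\ge1/3$ on $[0,Z_{n-2}/8]$ for the stated $n$. Integrating over $(0,Z_{n-2}/8]^d$ and over $(0,Z_n/8]^d$ gives (\ref{mass}).

Now take $t=Z_{n-2j}\le c^{-2j}Z_n$. Then $b_k\ge c$ for $k\ge n-2j$, so (\ref{ratio}) gives $a_n\le2/(cj)$. The complement of $(t,\infty)^d$ has $\mu$-measure at most $d\,t$. Also $S_{i,k}(y)\le1-c$ for $y\ge Z_k$, so $W_{i,n}(y)\le(1-c)^l$ for $y\ge c^{-l-1}Z_n$. Together these prove (\ref{tight}).
\end{proof}

\begin{lemma}\label{l:compact}
Consider a regular chain and indices $n_j$, with $n_j\to\infty$ in the forward case. Put $t_j=Z_{n_j}$, and suppose that $\mu_{t_j}\to\Lambda'$ vaguely on $[0,\infty)^d$. Then there is an entire chain over $\Lambda'$, written with bars, such that along a subsequence and for all $i,k$,
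\[
Z_{n_j+k}/t_j\to\bar Z_k,\qquad S_{i,n_j+k}(t_j\,\cdot)\to\bar S_{i,k},\qquad W_{i,n_j+k}(t_j\,\cdot)\to\bar W_{i,k}
\]
locally uniformly, and $L_{n_j+k}\to\bar L_k$ uniformly.
\end{lemma}

\begin{proof}
For fixed $k$, the ratios $Z_{n_j+k}/t_j$ are bounded above and away from zero, and the rescaled survival functions are uniformly Lipschitz. A diagonal argument gives the first two limits. By (\ref{Z}) and (\ref{Wlow}), the factors of $W_{i,n_j+k}(t_j\,\cdot)$ with index below $n_j-l$ have a product that is close to $1$ on any given compact set when $l$ and $j$ are large. This gives the third limit, with $\bar W_{i,k}=\prod_{m\le k-2}\bar S_{i,m}$.

The law of $Y/t_j$ under $\nu_{n_j+k}$ therefore converges vaguely to $\bar\nu_k=\bar Z_k^{-1}\prod_i\bar W_{i,k}\,\Lambda'$. By (\ref{tight}) it converges weakly. The marginals of $\Lambda'$ are dominated by Lebesgue measure, so $\bar\nu_k$ is a probability measure on $(0,\infty)^d$ with survival functions $\bar S_{i,k}$. Finally, $L_{n_j+k}\to\bar L_k$ weakly, and uniformly because $\bar L_k$ has continuous marginals.
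\end{proof}

For an entire chain over $\Lambda\in\cT$, define the \emph{elasticities}
\[
q_{i,n}(y)=\frac{yf_{i,n}(y)}{S_{i,n}(y)},\qquad p_{i,n}(y)=-\frac{yW_{i,n}'(y)}{W_{i,n}(y)}=\sum_{k\le n-2}q_{i,k}(y).
\]
Put $\psi(x)=\min_iE_i\exp(-2x\sum_j\omega_j)$. This function is positive, continuous and non-increasing, with $\psi(0)=1$. The next lemma shows in particular that the elasticities are well defined.

\begin{lemma}\label{l:cm}
In an entire chain over $\Lambda\in\cT$, the functions $S_{i,n}$, $W_{i,n}$ and $f_{i,n}$ are positive and completely monotone. The functions $q_{i,n}(y)/y$ and $p_{i,n}(y)/y$ are non-increasing, and
\begin{equation}\label{haz}
\psi(y/Z_n)\le Z_nf_{i,n}(y)\le\frac{Z_nq_{i,n}(y)}y\le1,\qquad p_{i,n}(y)\le\frac{2y}{Z_n}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\nabla_hg(y)=g(y)-g(y+h)$. Call $g$ \emph{$m$-monotone} if $\nabla_{h_1}\cdots\nabla_{h_l}g\ge0$ for $0\le l\le m$ and all positive steps. This property is preserved by products, translations, dilations, mixtures and pointwise limits.

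Suppose that $S_{i,n}$ is $m$-monotone for all $i$ and all $n\in\mathbb Z$. Then so are all $W_{i,n}$, and by (\ref{dens}) so are all $f_{i,n}$. Hence every $S_{i,n}(y)=\int_y^\infty f_{i,n}$ is $(m+1)$-monotone. By induction and Bernstein's theorem \cite[Section 4.6]{BCR}, these continuous functions are Laplace transforms of nonzero positive measures. They are thus positive and log-convex.

It follows that $f_{i,n}/S_{i,n}$ decreases from the value $1/Z_n$. With (\ref{Z}) this gives the upper bounds in (\ref{haz}), and so $W_{i,n}(y)\ge e^{-2y/Z_n}$. The lower bound now follows from (\ref{dens}).
\end{proof}

\section*{Appendix B. Existence of fixed points}

\begin{lemma}\label{l:exist}
The system (\ref{system}) has a solution for every $\Lambda\in\cT$.
\end{lemma}

\begin{proof}
Let $\chi=\Lambda((0,1]^d)$. Fix $\lambda_0$ with $2^{-d}\chi\lambda_0^2>10$, and let $0<\varepsilon\le\lambda_0^{-2}$. Consider the tuples $(S_1,\dots,S_d,\lambda)$ in which $\lambda\in[\sqrt2,\lambda_0]$ and each $S_i:[0,\infty)\to[0,1]$ is non-increasing and $1$-Lipschitz, with $S_i(0)=1$. They form a convex set that is compact for locally uniform convergence. Put
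\[
W_i(y)=e^{-\varepsilon y}\prod_{k\ge2}S_i(\lambda^{-k}y),\qquad Z=\int\prod_iW_i(Y_i)\,d\Lambda,\qquad\nu=\frac1Z\prod_iW_i(Y_i)\,\Lambda .
\]
Then $W_i(y)\ge1-5y/\lambda^2$, and so $2^{-d}\chi\lambda^2/10\le Z\le1/\varepsilon$. Map the tuple to the functions $y\mapsto\nu(Y_i>Zy)$ and the point of $[\sqrt2,\lambda_0]$ nearest to $\lambda/Z$. This is a continuous self-map, so it has a fixed point by the Schauder--Tychonoff theorem.

At the fixed point $Z=1$. Indeed, $Z<1$ would force $\lambda=\lambda_0$, for which $Z>1$. And $Z>1$ would force $\lambda=\sqrt2$, in which case homogeneity gives the contradiction
\[
\frac12=\frac1Z\int\prod_iW_i(\lambda^2Y_i)\,d\Lambda<\int S_1(Y_1)\,d\nu\le\int S_1(Y_1/Z)\,d\nu=\frac12 .
\]

Thus $Z_n=\lambda^{-n}$, $S_{i,n}(y)=S_i(\lambda^ny)$ and $W_{i,n}(y)=W_i(\lambda^ny)$ satisfy (\ref{chain}), except that $W_{i,n+1}/W_{i,n}$ contains an extra non-increasing factor with values in $(0,1]$. Such a factor does not affect the proof of (\ref{ratio}), nor the derivation of (\ref{tight}) from (\ref{mass}). The bounds (\ref{mass}) hold with a constant independent of $\varepsilon$, because $\lambda\le\lambda_0$ and $W_i\ge1/2$ on $[0,1/5]$. So the measures $\nu$ are tight as $\varepsilon\downarrow0$, and any limit point of the tuples solves (\ref{system}).
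\end{proof}

\section*{Appendix C. Uniqueness of entire chains}

Here $\Lambda\in\cT$ is totally positive, and chains are entire chains over $\Lambda$ unless stated otherwise. The positive constants $c,C$ depend only on $\Lambda$ and may change from line to line. We prove the following.

\begin{theorem}\label{liouville}
Any two entire chains over a totally positive $\Lambda\in\cT$ are dilations of each other.
\end{theorem}

\subsection*{C.1. Comparison}

Let $\nu\propto\prod_iw_i(Y_i)\,\Lambda$ be a probability measure with bounded, piecewise continuous $w_i\ge0$. Then
\begin{equation}\label{fkg}
\int g_1g_2\,d\nu\ge\int g_1\,d\nu\int g_2\,d\nu
\end{equation}
for bounded, coordinatewise non-increasing, $\Lambda$-a.e.\ continuous $g_1,g_2$. Indeed, the $\Lambda$-masses of the cells of a finite grid are log-supermodular, and they remain so after multiplication by product weights. The FKG inequality \cite{FKG} gives (\ref{fkg}) for step functions on the grid. The general case follows by refining and enlarging the grid.

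\begin{lemma}\label{l:comp}
Let $\nu\propto\prod_jw_j(Y_j)\,\Lambda$ and $\tilde\nu\propto\prod_j\tilde w_j(Y_j)\,\Lambda$ be probability measures whose weights are positive, continuous and non-increasing on $[0,\infty)$. Let $q_i,\tilde q_i$ be the elasticities of their marginal survival functions. If every $\tilde w_j/w_j$ is non-increasing on $(0,b]$, where $b\le\infty$, then
\[
\tilde q_i(y)\ge q_i(y)\,\tilde\nu\big(\max_jY_j\le b\mid Y_i>y\big),\qquad 0<y<b .
\]
\end{lemma}

\begin{proof}
Apply (\ref{fkg}) to $\nu(\,\cdot\mid Y_i>y)$, with $g_1=\prod_j(\tilde w_j/w_j)(Y_j)1\{Y_j\le b\}$ and $g_2=1\{Y_i\le y+\delta\}$. This gives
\[
\tilde\nu(y<Y_i\le y+\delta)\ge\tilde\nu\big(Y_i>y,\ \max_jY_j\le b\big)\,\nu(Y_i\le y+\delta\mid Y_i>y).
\]
The marginal densities are continuous by (\ref{polar}). Divide by $\delta\,\tilde\nu(Y_i>y)$ and let $\delta\downarrow0$.
\end{proof}

With $b=\infty$, the lemma gives $q_{i,n}\le q_{i,n+1}$ in every chain.

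We will use the following choice of index three times. Given $n$, $y>0$ and $x_0\in(0,1]$, let $k$ be the largest index with $k\le n-2$ and $y\le x_0Z_k$. By (\ref{mass}),
\begin{equation}\label{index}
c\,x_0\min(y/Z_n,1)\le y/Z_k\le x_0 .
\end{equation}

\begin{lemma}\label{l:lower}
In every chain, $p_{i,n}(y)$ and $q_{i,n}(y)$ are at least $\ell(y/Z_n)$, where
\[
\ell(x)=\max\big\{c\min(x,1),\ c(\log^+x)^2-C\big\}.
\]
\end{lemma}

\begin{proof}
Put $x=y/Z_n$. With $k$ from (\ref{index}) for $x_0=1$, both functions are at least $q_{i,k}(y)\ge\psi(1)y/Z_k\ge c\min(x,1)$.

For $x\ge1$, at least $c\log x-C$ indices $k\le n-2$ satisfy $y/Z_k\ge\sqrt x$. Summing over them gives $p_{i,n}(y)\ge c\log x-C$. Next, $f_{i,n}/W_{i,n}$ is non-increasing by (\ref{dens}). So if $p_{i,n}\ge P>1$ on $[y,\infty)$, then $f_{i,n}(z)\le f_{i,n}(y)(y/z)^P$ for $z\ge y$, and integration gives $q_{i,n}(y)\ge P-1$. Thus $q_{i,n}(y)\ge c\log x-C$. Summing this improved bound over the same indices gives $p_{i,n}(y)\ge c\log^2x-C$, and the bound passes to $q_{i,n}$ as before.
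\end{proof}

Put $K=2^{1/4}$. Each use of the next lemma shrinks the window of comparison by the factor $K$. This is slower than the decay of $Z_n$ in (\ref{Z}).

\begin{lemma}\label{l:local}
Suppose that two chains satisfy $p_{j,n}\le\tilde p_{j,n}$ on $(0,b]$ for some $n$ and all $j$. Then
\[
q_{i,n}(y)\le\tilde q_{i,n}(y)+C\min(Z_n,\tilde Z_n)^2\,b^{-3}y,\qquad0<y\le b/K .
\]
\end{lemma}

\begin{proof}
Letting $y\downarrow0$ in the hypothesis and using (\ref{haz}) and Lemma \ref{l:lower}, we get $\tilde Z_n\le CZ_n$. Put $\beta=b/\tilde Z_n$. By Lemma \ref{l:comp} and the bound $q_{i,n}(y)\le y/Z_n$, it suffices to prove that
\[
\tilde\nu_n\big(\max_jY_j>b\mid Y_i>y\big)\le C\beta^{-3}.
\]
We may assume that $\beta$ is large. Let $b'=b/\sqrt K$. Integrating the bound of Lemma \ref{l:lower} gives
\[
\frac{\tilde S_{i,n}(b')}{\tilde S_{i,n}(b/K)}\le C\beta^{-3},\qquad\frac{\tilde W_{j,n}(b)}{\tilde W_{j,n}(b')}\le C\beta^{-3}.
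\]
The first inequality bounds the conditional probability of $\{Y_i>b'\}$.

Let $A=\{y<Y_i\le b'\}$ and $j\ne i$. The measure $\tilde\nu_n(\,\cdot\mid A)$ has a non-increasing density with respect to $\nu'\propto1_A\tilde W_{j,n}(Y_j)\,\Lambda$. By (\ref{fkg}) and (\ref{polar}),
\[
\tilde\nu_n(Y_j>b\mid A)\le\nu'(Y_j>b)\le\frac{\tilde W_{j,n}(b)}{\tilde W_{j,n}(b')\,P_i(\omega_j\le1)} .
\]
Here $P_i(\omega_j\le1)>0$, because $E_i[1/\omega_j]=\Lambda(Y_j\le1)=1$. Summing over $j$ completes the proof.
\end{proof}

\subsection*{C.2. Barriers}

Call a chain \emph{monotone} if all its $q_{i,n}$ are non-decreasing. Dilations of a monotone chain are monotone.

\begin{lemma}
A monotone chain exists. In every monotone chain,
\begin{equation}\label{slope}
p_{i,n}(ay)-p_{i,n}(y)\ge c(a-1)\min(y/Z_n,1),\qquad1\le a\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta>0$ so that $\mu=e^{-\theta\sum_iY_i}\Lambda$ has mass one, and consider the forward chain over $\mu$ with $S_{i,-1}\equiv1$. Suppose that $q_{i,k}$ is non-decreasing for all $i$ and $0\le k<n$. Then $w_i(y)=e^{-\theta y}W_{i,n}(y)$ has non-decreasing elasticity, so $w_i(ay)/w_i(y)$ is non-increasing for $a>1$. By homogeneity, the weights $w_i(a\,\cdot)$ produce the law of $Y/a$ under $\nu_n$. Lemma \ref{l:comp} gives $q_{i,n}(ay)\ge q_{i,n}(y)$. By induction, $s\mapsto-\log S_{i,n}(e^s)$ is convex for all $n$. Since $\mu_t\to\Lambda$, Lemma \ref{l:compact} yields an entire chain over $\Lambda$ with the same property.

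For (\ref{slope}), fix $x_0\in(0,1]$ with $\psi(2x_0)\ge3/4$. As $f=f_{i,k}$ is convex, $yf'(y)\ge f(y)-f(0)$. So for $y\le2x_0Z_k$, (\ref{haz}) gives
\[
q_{i,k}'(y)\ge\frac{f(y)+yf'(y)}{S_{i,k}(y)}\ge\frac{2\psi(2x_0)-1}{Z_k}\ge\frac1{2Z_k}.
\]
Apply this to the term of $p_{i,n}=\sum_{k\le n-2}q_{i,k}$ selected by (\ref{index}). The other terms are non-decreasing.
\end{proof}

The next lemma says that an ordering on a large window at two consecutive times persists at all later times, at the cost of a small dilation.

\begin{lemma}\label{l:stab}
There are constants $R_0,C_0$ with $C_0R_0^{-2}\le1$ and the following property. Consider any chain, and a monotone chain written with stars. Let $R\ge R_0$, and suppose that
\[
p_{i,k}\le p^*_{i,k}\quad\text{on }(0,RZ_m^*],\qquad k=m,m+1,\quad i=1,\dots,d.
\]
Put $a=1+C_0R^{-2}$ and $b_n=RZ_m^*K^{m-n}$. Then
\[
p_{i,n}(y)\le p^*_{i,n}(ay)\qquad\text{for }n\ge m,\quad 0<y\le b_n .
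\]
If the inequality in the hypothesis is reversed, then $p_{i,n}(y)\ge p^*_{i,n}(y/a)$ on the same range.
\end{lemma}

\begin{proof}
By (\ref{Z}), $\beta_n=b_n/Z_n^*\ge RK^{n-m}/\sqrt2$. For a constant $B$ chosen below, put
\[
a_m=a_{m+1}=1,\qquad a_{n+2}=a_{n+1}(1+B\beta_n^{-2}).
\]
Once $B$ is fixed, we can choose $C_0$ and $R_0$ so that $\beta_n\ge1$ and $a_n\le1+C_0R^{-2}\le2$ for all $n\ge m$.

We prove by induction that $p_{i,n}(y)\le p^*_{i,n}(a_ny)$ on $(0,b_n]$. Assume this for $n$ and $n+1$, and let $y\le b_{n+1}=b_n/K$. Lemma \ref{l:local}, applied to the dilation of the starred chain by $a_n$, gives
\begin{align*}
p_{i,n+2}(y)&=p_{i,n+1}(y)+q_{i,n}(y)\\
&\le p^*_{i,n+1}(a_{n+1}y)+q^*_{i,n}(a_ny)+C\beta_n^{-2}\,y/b_n\\
&\le p^*_{i,n+2}(a_{n+1}y)+C\beta_n^{-2}\min(y/Z^*_{n+2},1).
\end{align*}
By (\ref{slope}), this is at most $p^*_{i,n+2}(a_{n+2}y)$ if $B$ is large enough.

In the reversed case, use the dilation by $1/a_n$, whose normalizing constant at time $n$ is at most $2Z_n^*$. The same computation gives
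\[
p_{i,n+2}(y)\ge p^*_{i,n+2}(y/a_{n+1})-C\beta_n^{-2}\min(y/Z^*_{n+2},1)\ge p^*_{i,n+2}(y/a_{n+2}).
\]
In both cases $C$ does not depend on $B$, so the choice of constants is consistent.
\end{proof}

For fixed $n$, (\ref{Z}) shows that $Z_m^*K^{m-n}\to\infty$ as $m\to-\infty$. So if the hypothesis of Lemma \ref{l:stab} holds for arbitrarily negative $m$, its conclusion holds for all $n\in\mathbb Z$ and all $y>0$.

\subsection*{C.3. Proof of Theorem \ref{liouville}}

We show that an arbitrary chain is a dilation of a fixed monotone chain, written with stars.

\medskip\noindent\textbf{Step 1: a global comparison.}
Fix $m$, and put $\tau_m=Z_m^*/Z_m$ and $x=y/Z_m$. For $k=m,m+1$, both $p_{i,k}(y)$ and $p^*_{i,k}(\tau_my)$ lie between $\ell(x)$ and $Cx$. Since $\ell(x)\ge c\min(x,1)$ and $\ell(x)\to\infty$, there is $D\ge1$ with $Cx\le\ell(Dx)$ on $(0,R_0]$. Thus
\[
p_{i,k}(y)\le p^*_{i,k}(D\tau_my)\ \text{ for }x\le R_0,\qquad p_{i,k}(y)\ge p^*_{i,k}(\tau_my/D)\ \text{ for }x\le DR_0 .
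\]
Lemma \ref{l:stab} gives
\[
p^*_{i,n}\Big(\frac{\tau_my}{2D}\Big)\le p_{i,n}(y)\le p^*_{i,n}(2D\tau_my),\qquad n\ge m,\quad y\le R_0Z_mK^{m-n}/D .
\]
The left inequality, with $n=0$ and $y\downarrow0$, shows that $\sup_{m\le0}\tau_m<\infty$. Letting $m\to-\infty$ on the right, we find $a<\infty$ such that
\[
p_{i,n}(y)\le p^*_{i,n}(ay)\qquad\text{for all }i,n,y.
\]
There is a least such $a$, and it is positive. After dilating the starred chain, we may assume that it equals $1$. Then $W^*_{i,n}\le W_{i,n}$ and $Z_n^*\le Z_n$, and Lemma \ref{l:comp} gives $q_{i,n}\le q^*_{i,n}$.

\medskip\noindent\textbf{Step 2: the two chains come close in the remote past.}
Suppose that $Z_k^*\le(1-2\delta)Z_k$ for some $\delta>0$ and all $k\le n_0$. Choose $x_0\in(0,1]$ with $\psi(x_0)\ge1-\delta$. By (\ref{haz}), $q^*_{i,k}(y)-q_{i,k}(y)\ge\delta y/Z_k^*$ for $k\le n_0$ and $y\le x_0Z_k^*$. By (\ref{index}), there is $\delta_1>0$ with
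\[
p^*_{i,n}(y)-p_{i,n}(y)\ge\delta_1\min(y/Z_n^*,1),\qquad n\le n_0 .
\]
Let $R$ be large, $m<n_0$, $k\in\{m,m+1\}$ and $y\le RZ_m^*$. Then
\[
\min(y/Z_k^*,1)\ge\frac{y}{RZ_m^*}\ge\frac{c\,p^*_{i,k}(y)}R.
\]
Since $p^*_{i,k}(y)/y$ is non-increasing, we obtain
\[
p_{i,k}(y)\le\sigma p^*_{i,k}(y)\le p^*_{i,k}(\sigma y),\qquad\sigma=1-c\delta_1/R\ge\tfrac12 .
\]
Apply Lemma \ref{l:stab}, with $R/2$ in place of $R$, to the dilation by $\sigma$, and let $m\to-\infty$. We get $p_{i,n}(y)\le p^*_{i,n}(ay)$ for all $i,n,y$, where
\[
a=(1-c\delta_1/R)(1+4C_0R^{-2}).
\]
For large $R$ this is less than $1$, contradicting minimality. Hence $Z^*_{m_j}/Z_{m_j}\to1$ along some sequence $m_j\to-\infty$.

\medskip\noindent\textbf{Step 3: the two chains coincide.}
Apply Lemma \ref{l:compact} to both chains along a common subsequence of $\{m_j\}$. By Step 2, both may be rescaled by $t_j=Z^*_{m_j}$. The limit chains satisfy $\bar S^*_{i,k}\le\bar S_{i,k}$ and
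\[
\int\prod_i\bar W^*_{i,0}(Y_i)\,d\Lambda=\int\prod_i\bar W_{i,0}(Y_i)\,d\Lambda=1 .
\]
The weights are positive, continuous and ordered, and $\Lambda$ has Lebesgue marginals. So $\bar W^*_{i,0}=\bar W_{i,0}$. This forces $\bar S^*_{i,k}=\bar S_{i,k}$ for $k\le-2$, and then for all $k$ by (\ref{chain}).

By (\ref{dens}), the rescaled densities also converge locally uniformly on $[0,\infty)$. So do the rescaled functions $q_{i,m_j+k}(t_jy)/y$, and by (\ref{Z}) and (\ref{haz}) so do their sums $p_{i,m_j+k}(t_jy)/y$. The same holds for the starred chain, with the same limits. Thus, for fixed $R\ge R_0$ and $k=m_j,m_j+1$,
\[
p^*_{i,k}(y)-p_{i,k}(y)\le o(1)\,y/t_j\qquad\text{uniformly on }(0,2Rt_j].
\]
Fix $\sigma\in[\frac12,1)$. By (\ref{slope}), $p_{i,k}(y)\ge p^*_{i,k}(\sigma y)$ on this window for all large $j$. Lemma \ref{l:stab} now gives
\[
p_{i,n}(y)\ge p^*_{i,n}\Big(\frac{\sigma y}{1+C_0R^{-2}}\Big)\qquad\text{for all }i,n,y .
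\]
Letting $R\to\infty$ and $\sigma\uparrow1$, we obtain $p_{i,n}=p^*_{i,n}$. Hence $W_{i,n}=W^*_{i,n}$, and the chains coincide. \qed

\end{document}
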